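\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,enumitem}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\defn}{\coloneqq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Alphabet}{\mathcal{A}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Info}{\operatorname{Info}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\DTC}{\mathsf{DTC}}
\newcommand{\Ginfo}{\mathsf{G}}
\newcommand{\Hinfo}{\mathsf{H}}
\newcommand{\Minfo}{\mathsf{M}}
\newcommand{\Ifun}{\mathsf{I}}
\newcommand{\Bivq}{\mathsf{Q}}
\newcommand{\qdens}{\mathsf{q}}
\newcommand{\Jdiv}{\mathsf{J}}
\newcommand{\Ddiv}{\mathsf{D}}
\newcommand{\Tmap}{\mathbb{T}}
\newcommand{\Err}{\mathcal{E}}
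\newcommand{\Grid}{\mathcal{T}}
\newcommand{\igc}{\textsf{IGC}}
\newcommand{\ugc}{\textsf{UGC}}
\newcommand{\prd}{\textsf{PRD}}

\begin{document}

\begin{center}
{\Large\bfseries The value of the reference in discrete diffusion:\\
A sharp $\sqrt{d}$ threshold and an exponential separation from masking}

\vspace*{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A discrete diffusion sampler is built on a reference distribution, such as
uniform noise, the data marginals, or a mask. We determine how much this
choice can change the interaction growth complexity (\igc) of a target on $d$
coordinates, and how well the choice can be made. For every target and every
product reference, the \igc{} is at most $16$ times the unmasking growth
complexity $\Hinfo$. It is also at least $\Hinfo^2/d$, up to a logarithmic
factor and an additive constant. Hence every reference is within a factor
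$\widetilde O(\sqrt d)$ of the best one. This threshold is sharp: for each
$\gamma>0$, it is NP-hard to find a reference within a factor $d^{1/2-\gamma}$
of the best, even for ternary targets with tractable denoisers. We also give
lower bounds on the path error that hold for all references and all schedules.
Finally, we separate the samplers themselves. On an explicit target, the
standard uniform sampler needs $O(\log^2 d)$ steps, whereas every adaptive
unmasking order needs $\Omega(\sqrt d)$ rounds to come within total variation
distance $1/2$.
\end{abstract}

\section{Introduction}

Discrete diffusion models generate a string by reversing a corruption process,
updating many coordinates in each step~\cite{Hoo21,Aus21}. The corruption
usually replaces each symbol by a draw from a \emph{reference distribution}.
The common choices are the uniform law, a mask symbol, and the marginals of
the data~\cite{Vig23}. The reference must be fixed before training, and it has
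a visible effect on performance.

Wainwright~\cite{WaiIGC} gave a framework for studying this effect. Each pair
of a target and a product reference has an \emph{interaction growth
complexity} (\igc), which controls the number of steps of the standard
factorized sampler. For masking, the corresponding quantity is the
\emph{unmasking growth complexity} (\ugc)~\cite{WaiUGC}. Numerical examples
in~\cite{WaiIGC} show gaps of order $\log d$ and $\sqrt d$ between standard
references. That paper closes by proposing a systematic study of references,
and a comparison of noising with masking on a given target.

\subsection{Our contributions}

We take up both proposals, in the following form.
\begin{center}\begin{minipage}{0.95\textwidth}
\textbf{Q1:} On a fixed target, how much better or worse than masking can a
product reference be?\par\smallskip
\textbf{Q2:} Given the target, can one find a reference that is close to the
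best?
\end{minipage}\end{center}

Let $\Ginfo_\nu$ be the aggregate \igc{} for the reference $\nu$, let $\Hinfo$
be the aggregate \ugc, and let $L=\log(emd)$, where $m$ is the alphabet size.
Theorem~\ref{ThmCompare} answers \textbf{Q1}:
\[
\frac{\Hinfo^2}{16\,dL}-1\;\le\;\Ginfo_\nu\;\le\;16\,\Hinfo
\qquad\text{for every target and every product reference.}
\]
Thus masking is the worst reference up to a universal constant, and the best
reference improves on it by at most $\widetilde O(\sqrt d)$.

Theorem~\ref{ThmHard} answers \textbf{Q2}. There are targets on which a
tailored reference beats the uniform, marginal-matched and masking references
by a factor $d^{1/2-\gamma}$. However, unless $\mathrm P=\mathrm{NP}$, no
polynomial-time method has a better worst-case approximation exponent than an
arbitrary choice of reference. This contrasts with the schedule, which can be
optimized from estimates of the \igc{} density~\cite{WaiIGC}.

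Theorem~\ref{ThmSchedule} extends the lower bound to arbitrary schedules. All
three results concern the \igc{} and the path error that it controls.
Theorem~\ref{ThmSeparate} concerns the output law itself: it shows that uniform
diffusion can be exponentially faster than every adaptive unmasking order.

\subsection{Related work}

The error of random-order unmasking was characterized in~\cite{CCL25,LZ25}.
Dmitriev et al.~\cite{DHWa} bounded it by an effective total correlation, which
is closely related to $\Hinfo$~\cite{WaiUGC}. This quantity can be smaller than
both the total correlation ($\TC$) and the dual total correlation ($\DTC$) by a
factor of order $d$. For uniform noise, bounds in terms of $\DTC$ appear
in~\cite{DHWb,CW26}, and the bound $\Ginfo_\nu\le2\min\{\TC,\DTC\}$ for general
references appears in~\cite{WaiIGC}. We are not aware of earlier lower bounds
that hold for every target and reference, or of hardness results for choosing
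a reference.

Chen and Wang~\cite{CW26} separated uniform from masked diffusion, with
$\widetilde\Theta(\sqrt d)$ queries against $\widetilde\Omega(d)$. Their lower
bound covers all algorithms that use an adversarial approximate oracle. Ours
covers unmasking samplers with exact marginals and full knowledge of the
target, and the gap is exponential. Neither result implies the other. Lower
bounds for fixed and for deterministic adaptive unmasking orders, including on
random permutations, appear in~\cite{Kang26,Wen26}. M\"uller et
al.~\cite{Mul26} showed that low-noise reverse kernels move toward the support,
which is the effect behind our Proposition~\ref{PropPerm}.

Our proofs build on the bivariate kernel of~\cite{WaiIGC}, and the rare symbols
in our constructions were suggested by its Ensemble~A. Comparisons between
noise and erasure go back at least to Samorodnitsky~\cite{Sam16}. The conflict
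graph in our reduction is Karp's~\cite{Kar72}, and the proof of
Theorem~\ref{ThmSchedule} adapts the Margulis--Russo bound on the width of a
threshold~\cite{OD14}.

\section{Overview: References, path error and growth complexity}

Throughout, $Z$ is a random vector in $\Alphabet^d$, with $d\ge2$ and
$m\defn|\Alphabet|\ge2$, and $L\defn\log(emd)$. Logarithms are natural, and
$c,C$ are positive constants whose values may change. We write
$\TC(Z)=\sum_i\Ent(Z_i)-\Ent(Z)$ and
$\DTC(Z)=\Ent(Z)-\sum_i\Ent(Z_i\mid Z_{-i})$.

\subsection{Product-reference diffusion}

A product reference is a list $\nu=(\nu_1,\dots,\nu_d)$ of laws on $\Alphabet$.
The noising process $\{X_s\}_{s\in[0,1]}$ has $X_1=Z$. For $s<t$, we obtain
$X_s$ from $X_t$ by keeping each coordinate independently with probability
$s/t$, and otherwise redrawing it from $\nu_i$. Thus a law $p$ for $Z_i$
becomes the law $\Tmap_{i,s}p\defn sp+(1-s)\nu_i$ for $X_{s,i}$. The time
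parameter in~\cite{WaiIGC} is $r=s^2$. Masking is the case in which each
$\nu_i$ is a point mass at a symbol that $Z$ never uses.

Fix a grid $\Grid=\{0=t_0<t_1<\dots<t_N=1\}$. The product-reference diffusion
(\prd) sampler starts from $\bigotimes_i\nu_i$. In step $j$, it moves from $x$
to a draw from the product of the one-site marginals of
$\Law(X_{t_j}\mid X_{t_{j-1}}=x)$. Its \emph{path error} is
\[
\Err_\nu(\Grid)\defn\sum_{j=1}^N\Gamma(t_{j-1},t_j),
\qquad\text{where}\quad\Gamma(s,t)\defn\TC(X_t\mid X_s).
\]
This is the KL divergence between the true and sampled trajectories, so the
output $\widehat Z$ satisfies
$\KL(\Prob_Z\|\Prob_{\widehat Z})\le\Err_\nu(\Grid)$. It is also the smallest
excess of the negative evidence lower bound over $\Ent(Z)$ that any factorized
model can attain on this grid.

\subsection{The two growth complexities}

Let $s(\lambda)\defn(1+e^{-\lambda})^{-1/2}$, so that
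$s'(\lambda)=s(1-s^2)/2$. Following~\cite{WaiIGC}, define
\[
\Ifun(\xi,\eta)\defn\sum_i\Info(X_{s(\xi),i};X_{s(\eta),-i}),\qquad
\Bivq(\eta,\xi)\defn\partial_1\partial_2\Ifun(\xi,\eta),\qquad
\qdens(\lambda)\defn\Bivq(\lambda,\lambda).
\]
The aggregate \igc{} is
$\Ginfo_\nu\defn\int_{\mathbb R}\qdens(\lambda)\,d\lambda$. Write
$\pi_{i,s}\defn\Law(Z_i\mid X_{s,-i})$. For laws $p\ll p'$, set
\[
\Ddiv_{i,\lambda}(p,p')\defn\KL(\Tmap_{i,s(\lambda)}p\,\|\,\Tmap_{i,s(\lambda)}p'),
\qquad\Jdiv_{i,\lambda}\defn\partial_\lambda\Ddiv_{i,\lambda}.
\]
We use the following facts from~\cite[Proposition~1, Lemmas~1 and~4, and their
proofs]{WaiIGC}.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item For $a<b$, we have
$\Gamma(s(a),s(b))=\iint_{a<\eta<\xi<b}\Bivq(\eta,\xi)\,d\xi\,d\eta$. By
continuity, $a$ and $b$ may be infinite.
\item For $\eta<\eta'$, we have
$\Ifun(\xi,\eta')-\Ifun(\xi,\eta)
=\sum_i\E\,\Ddiv_{i,\xi}(\pi_{i,s(\eta')},\pi_{i,s(\eta)})$. Moreover,
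$\frac{d}{d\eta}\DTC(X_{s(\eta)})=\partial_2\Ifun(\eta,\eta)$.
\item Each $\Jdiv_{i,\lambda}$ is a nonnegative Bregman divergence, and
$\Jdiv_{i,\xi}\le2e^{|\xi-\eta|}\Jdiv_{i,\eta}$. Moreover,
\[
0\le\tfrac12e^{-|\xi-\eta|}\qdens(\eta)\le\Bivq(\eta,\xi)
\le2e^{|\xi-\eta|}\qdens(\eta).
\]
\end{enumerate}

In particular, refining a grid cannot increase $\Err_\nu$, and a step of length
$h\le1$ in $\lambda$ costs at most $4h$ times its \igc{} mass. The first and
last steps are controlled by the bounds $\Info(Z_i;X_{s,i})\le s\log m$ and
\begin{equation}\label{EqnFano}
\Ent(Z_i\mid X_{1-\delta,i})\le\delta\log(em/\delta),
\end{equation}
both of which follow by revealing whether coordinate $i$ was redrawn. As
in~\cite[Corollary~1]{WaiIGC}, a grid whose interior points are equi-spaced in
$\lambda$ therefore achieves $\Err_\nu\le\varepsilon\in(0,1)$ with
\begin{equation}\label{EqnSteps}
N\le C\,(1+\Ginfo_\nu/\varepsilon)\log(md/\varepsilon).
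\end{equation}

Turning to masking, let $S_t\subseteq[d]$ contain each index independently with
probability $t$. Let $f(t)$ be the average of $\Ent(Z_{S_t})$ over $S_t$. The
function $f$ is concave, and the aggregate \ugc{} is
$\Hinfo\defn-\int_0^1t(1-t)f''(t)\,dt$~\cite{WaiUGC}. We also use the
information across a uniformly random cut $S=S_{1/2}$, given by
\[
\Minfo(Z)\defn\E_S\Info(Z_S;Z_{S^c})=2f(\tfrac12)-f(1)
=-\int_0^1\min\{t,1-t\}f''(t)\,dt.
\]
Since $\DTC(Z)=f(1)-f'(1)=-\int_0^1tf''(t)\,dt$, we have
\begin{equation}\label{EqnCut}
\Hinfo\le\Minfo(Z)\le2\Hinfo\qquad\text{and}\qquad\Minfo(Z)\le\DTC(Z).
\end{equation}

\subsection{Why the reference matters}

The following intuition guides our constructions. Suppose that a symbol has
small probability $\rho$ under the target. If the reference never produces it,
then every occurrence in $X_s$ is genuine, and most occurrences are known once
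$s$ is a large constant. If the reference produces it often, then the genuine
occurrences stay hidden among false ones until $1-s\approx\rho$. The reference
thus decides whether a rare symbol is resolved early or late. A dependence
between an early variable and a late one is cheap, because the sampler seldom
has to decide both in the same step.

\section{Comparing and choosing references}

\subsection{A two-sided comparison with masking}

\begin{theorem}\label{ThmCompare}
For every target and every product reference $\nu$,
\begin{equation}\label{EqnCompare}
\Ginfo_\nu\;\stackrel{(i)}{\le}\;16\,\Hinfo
\qquad\text{and}\qquad
\Hinfo\;\stackrel{(ii)}{\le}\;4\sqrt{dL\,(1+\Ginfo_\nu)}.
\end{equation}
Consequently, any two product references satisfy
$1+\Ginfo_\nu\le65\sqrt{dL\,(1+\Ginfo_{\nu'})}$.
\end{theorem}
\noindent See Section~\ref{SecProofCompare} for the proof.

By (i) and~\eqref{EqnSteps}, every \prd{} sampler inherits the guarantees of
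masking that are stated in terms of $\Hinfo$. This requires no assumption on
the reference and no factor polynomial in $m$. Bound (i) is tight up to its
constant, since the masking reference has
$\Ginfo_\nu=-\frac12\int_0^1t(1-t^2)f''(t)\,dt\ge\Hinfo/2$. By (ii), when
$\Hinfo$ is of order $d$, all references have the same \igc{} up to a factor
$O(L)$. Theorem~\ref{ThmSeparate} shows that (ii) is tight up to logarithms.

\subsection{The approximation threshold for the best reference}

Consider the problem of minimizing $1+\Ginfo_\nu$ over product references on
$\Alphabet$. By Theorem~\ref{ThmCompare}, any reference solves it within a
factor $65\sqrt{dL}$. Our next result shows that efficient algorithms cannot
improve the exponent unless $\mathrm P=\mathrm{NP}$. Call a reference
\emph{$\gamma$-good} if $\Ginfo_\nu\le d^{1/2-\gamma}$, or if some grid with at
most $d^{1/2-\gamma}$ steps has $\Err_\nu(\Grid)\le1$.

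\begin{theorem}\label{ThmHard}
Fix $\gamma\in(0,1/2)$. There is a polynomial-time map from 3-CNF formulas to
targets on $\{1,2,3\}^d$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If the formula is satisfiable, then some reference has
$\Ginfo_\nu\le C_\gamma\log d$.
\item From any $\gamma$-good reference on $\{1,2,3\}$, a satisfying assignment
can be read off in polynomial time. In particular, an unsatisfiable formula has
no such reference.
\item The uniform and marginal-matched references are never $\gamma$-good, and
$\Hinfo\ge d^{1/2-\gamma}/16$.
\item For rational $\nu$ and $s$, the posteriors $\Law(Z_i\mid X_s=x)$ can be
computed exactly in polynomial time.
\end{enumerate}
Hence, for every $\gamma\in(0,1/2)$, it is NP-hard to minimize $1+\Ginfo_\nu$
within a factor $d^{1/2-\gamma}$.
\end{theorem}
\noindent See Section~\ref{SecProofHard} for the proof. The last claim follows
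by applying (a) and (b) with $\gamma/2$.

On satisfiable instances, the right reference reaches constant KL error in
$O(\log^2d)$ equi-spaced steps. Without it, no schedule reaches path error one
in $d^{1/2-\gamma}$ steps. By (d), the difficulty does not come from denoising.

\subsection{Arbitrary schedules}

A tailored grid can beat~\eqref{EqnSteps} when $\qdens$ has narrow peaks. The
next result limits their height.

\begin{theorem}\label{ThmSchedule}
For every target and every product reference, we have
$\sup_\lambda\qdens(\lambda)\le16\sqrt{dL}\,(1+\Ginfo_\nu)$. Moreover, every
grid with $N$ steps satisfies
\begin{equation}\label{EqnSchedule}
N\,\Err_\nu(\Grid)\;\ge\;\frac{\Ginfo_\nu-1}{256\sqrt{dL}}
\;\ge\;\frac1{256\sqrt{dL}}\Big(\frac{\Hinfo^2}{16\,dL}-2\Big).
\end{equation}
\end{theorem}
\noindent See Section~\ref{SecProofSchedule} for the proof.

Thus scheduling is also worth at most $\widetilde O(\sqrt d)$, which matches
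the gains exhibited for masking in~\cite{WaiUGC}. On any target with
$\Hinfo\ge cd$, constant path error requires $\widetilde\Omega(\sqrt d)$ steps,
whatever the reference, the schedule and the factorized reverse kernels.

\section{Exponential separations from masking}

We now compare output laws. An \emph{unmasking sampler} runs for at most $N$
rounds. In each round it selects a batch of masked coordinates, by any
randomized rule that may depend on the target and on the values revealed so
far. It then fills the batch independently from the exact conditional
marginals, and never changes these values. Its behavior after a history of
probability zero is arbitrary.

The \emph{pointer model} with parameter $\rho$ has coordinates $Z_i=(A_i,B_i)$,
indexed modulo $d$. The signs $A_i\in\{\pm1\}$ are independent and uniform.
Given $A$, the variables $B_i$ are independent. With probability $1-\rho$, we
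set $B_i=\varnothing$. Otherwise $B_i$ is the pointer $(k,A_{i+k})$, where $k$
is uniform on $\{1,\dots,d-1\}$. The alphabet has $4d-2$ symbols.

\begin{theorem}\label{ThmSeparate}
For $\rho\in(0,1/8]$, the pointer model has the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item We have $\Hinfo\ge\rho d/16$, whereas the uniform reference has
$\Ginfo_\nu\le C(1+\rho^2d\log d)$.
\item Any unmasking sampler whose output is within total variation distance
$1/2$ of the target has $N\ge\rho d/12$.
\end{enumerate}
\end{theorem}
\noindent See Section~\ref{SecProofSeparate} for the proof.

Take $\rho=d^{-1/2}$ with $d\ge64$. By~\eqref{EqnSteps}, the equi-spaced
uniform sampler reaches KL error $\varepsilon$ in
$O(\varepsilon^{-1}\log^2(d/\varepsilon))$ steps, while unmasking needs
$\sqrt d/12$ rounds. The upper bound goes through the path error, so a learned
denoiser adds only its average error under the noised target~\cite{WaiIGC}.

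With exact denoisers, the gap between output laws can be larger still.

\begin{proposition}\label{PropPerm}
Let $Z$ be a uniformly random permutation of $[d]$, and let
$\varepsilon\in(0,1/2)$. The equi-spaced uniform sampler reaches total
variation error $\varepsilon$ in $O(\log(d/\varepsilon))$ steps. Any unmasking
sampler with total variation error at most $1/2$ has $N\ge d/3$.
\end{proposition}
\noindent See Appendix~\ref{AppPerm} for the proof. Here
$\Minfo(Z)=\E\log\binom d{|S|}\ge d\log2-\log(d+1)$, so every reference has
\igc{} of order at least $d/\log d$. The sampler succeeds by repairing its own
mistakes. This example shows that the lower bound~\eqref{EqnSchedule} cannot be
extended from the path error to the output error.

\section{Proofs}

\subsection{Proof of Theorem~\ref{ThmCompare}}\label{SecProofCompare}

\paragraph{Proof of bound (i):}
Let $O$ be an observation such that $(Z,O)$ is independent of the noise in
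coordinate $i$, and set
$\jmath_i(\lambda;O)\defn\partial_\lambda\Info(X_{s(\lambda),i};O)$, with $O$
held fixed. For $s<t$, we have
\[
\Info(X_{t,i};O)-\Info(X_{s,i};O)=\Info(X_{t,i};O\mid X_{s,i}).
\]
Hence passing $O$ through a channel cannot increase $\jmath_i$.

Fix $S\subseteq[d]$, and write $s=s(\lambda)$. Differentiating one coordinate
at a time and using the chain rule gives
\[
\frac{d}{d\lambda}\Info(Z_S;X_{s,S^c})
=\sum_{i\notin S}\Big\{\jmath_i\big(\lambda;(Z_S,X_{s,S^c\setminus i})\big)
-\jmath_i\big(\lambda;X_{s,S^c\setminus i}\big)\Big\}.
\]
The subtracted term is at most $\jmath_i(\lambda;X_{s,-i})$. Now let $S$ be
uniform, conditioned on the event $i\notin S$, which has probability $1/2$. The
average of the first term is $\jmath_i$ for the observation
$(S,Z_S,X_{s,S^c\setminus i})$. Merge the last two parts into one vector and
forget $S$. The result has the same joint law with $Z$ as $X_{(1+s)/2,-i}$.
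Moreover,
\[
s(\lambda+\log2)^2=\frac{2s^2}{1+s^2}\le s\le\Big(\frac{1+s}2\Big)^2,
\]
so this vector can be degraded further to $X_{s(\lambda+\log2),-i}$.
Integrating over $\lambda$, we obtain
$\Minfo(Z)\ge\frac12\int\Delta(\lambda)\,d\lambda$, where
\begin{equation}\label{EqnDelta}
\Delta(\lambda)\defn\partial_1\Ifun(\lambda,\lambda+\log2)
-\partial_1\Ifun(\lambda,\lambda)
=\int_\lambda^{\lambda+\log2}\Bivq(\eta,\lambda)\,d\eta.
\end{equation}
By (F3) and Fubini's theorem,
$\int\Delta\ge\frac12\Ginfo_\nu\int_0^{\log2}e^{-x}dx=\Ginfo_\nu/4$. Thus
$\Ginfo_\nu\le8\Minfo(Z)\le16\Hinfo$.

\paragraph{Proof of bound (ii):}
Write $u=\Tmap_{i,s}p$ and $u'=\Tmap_{i,s}p'$. Since $s\,\partial_su=u-\nu_i$,
differentiation gives
\begin{equation}\label{EqnJ}
\Jdiv_{i,\lambda}(p,p')=\frac{1-s^2}2\bigg\{\KL(u\|u')
+\sum_{a:\,\nu_i(a)>0}\nu_i(a)
\Big(\frac{u_a}{u'_a}-1-\log\frac{u_a}{u'_a}\Big)\bigg\}.
\end{equation}
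In particular, $\Jdiv_{i,\lambda}\ge\frac{1-s}2\Ddiv_{i,\lambda}$. Apply this
to the increment in (F2) at $\xi=\eta$, divide by $\eta'-\eta$, and let
$\eta'\downarrow\eta$. We find that
$\qdens(\eta)\ge\frac{1-s(\eta)}2\frac{d}{d\eta}\DTC(X_{s(\eta)})$. Integrating
up to $s(\eta)=1-\delta$ yields $\DTC(X_{1-\delta})\le2\Ginfo_\nu/\delta$ for
every $\delta\in(0,1]$.

Now put $X=X_{1-\delta}$. For every $S$,
\[
\Info(Z_S;Z_{S^c})\le\Info(X_S;X_{S^c})+\Ent(Z_S\mid X_S)
+\Ent(Z_{S^c}\mid X_{S^c}).
\]
Average over $S$, and apply~\eqref{EqnFano} together with~\eqref{EqnCut} for
both $Z$ and $X$. This gives
\[
\Hinfo\le\frac{2\Ginfo_\nu}\delta+d\,\delta\log\frac{em}\delta.
\]
Choose $\delta=\sqrt{(1+\Ginfo_\nu)/(dL)}$. If $\delta\le1$, then
$\log(em/\delta)\le2L$ and (ii) follows. If $\delta>1$, then (ii) follows from
$\Hinfo\le\Ent(Z)\le dL$. \qed

\subsection{Proof of Theorem~\ref{ThmHard}}\label{SecProofHard}

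We first give two tools for bounding the \igc{} of a specific target. We then
build a gadget that is cheap when one of its two rare symbols is early and the
other is late, and expensive when both are late. The reduction attaches copies
of this gadget to pairs of complementary literals.

\subsubsection{Two auxiliary lemmas}

For $\omega\in[0,1)$ and $\ell\ge1$, let $\Grid_{\omega,\ell}$ consist of $0$,
$1$, and the points $s(\lambda)$ with
$\lambda\in(\omega+\mathbb Z)\cap[-\ell,\ell]$. Write $\delta_j\defn1-t_j$.
Since $1-s(\lambda)^2=1/(1+e^\lambda)$, this grid satisfies
\begin{equation}\label{EqnUnitGrid}
N\le2\ell+2,\qquad\delta_{j-1}\le6\delta_j\quad\text{for }j<N,
\qquad\delta_{N-1}\le e^{1-\ell}.
\end{equation}
Let $U$ be a finite-valued latent variable, with $(U,Z)$ independent of the
noise. We write $\Gamma(s,t\mid U)\defn\TC(X_t\mid X_s,U)$, and define
$\Err_\nu(\Grid\mid U)$ accordingly.

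\begin{lemma}[Latent variables]\label{LemLatent}
We have $\Gamma(s,t)\ge\Gamma(s,t\mid U)-\Ent(U)$ and
$\Err_\nu(\Grid)\ge\Err_\nu(\Grid\mid U)-\Ent(U)$. Moreover, for every
$\ell\ge1$,
\[
\Ginfo_\nu\le6\sup_\omega\Err_\nu(\Grid_{\omega,\ell}\mid U)+24\Ent(U).
\]
\end{lemma}
\begin{proof}
Expanding entropies gives
\[
\Gamma(s,t)=\Gamma(s,t\mid U)+\sum_i\Info(X_{t,i};U\mid X_s)
-\Info(X_t;U\mid X_s).
\]
Along a grid, the last terms sum to $\Info(Z;U)\le\Ent(U)$. This proves the two
lower bounds.

For the upper bound, take $s=s(\lambda)$ and $t=s(\lambda+1)$, and let
$\pi^U_{i,s}\defn\Law(Z_i\mid X_{s,-i},U)$. By the chain rule and (F3),
\[
\sum_i\Info(X_{t,i};U\mid X_s)
=\int_\lambda^{\lambda+1}\sum_i\E\,\Jdiv_{i,\xi}(\pi^U_{i,s},\pi_{i,s})\,d\xi
\le4\sum_i\E\,\Jdiv_{i,\lambda}(\pi^U_{i,s},\pi_{i,s})
=4\frac{d}{d\lambda}\Info(U;X_s).
\]
By (F1) and (F3), we have
$\int\Gamma(s,t)\,d\lambda\ge\frac12\Ginfo_\nu\int_0^1(1-x)e^{-x}dx
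\ge\Ginfo_\nu/6$. Hence
$\Ginfo_\nu\le6\int\Gamma(s,t\mid U)\,d\lambda+24\Ent(U)$. The last integral is
the average over $\omega$ of the conditional path error of the infinite grid
$s(\omega+\mathbb Z)$. That grid refines $\Grid_{\omega,\ell}$, so its error is
no larger.
\end{proof}

\begin{lemma}[Plug-in bound]\label{LemPlug}
Fix a grid. For $i\in[d]$ and $0\le j\le N$, let $p_{i,j}$ be a law on
$\Alphabet$ that is a function of $X_{t_j}$. If the probabilities below are
almost surely positive, then
\begin{equation}\label{EqnPlug}
\Err_\nu(\Grid)\le\E\log\frac{\Prob_Z(Z)}{\prod_ip_{i,N}(Z_i)}
+\sum_{j=1}^N\sum_{i=1}^d\E\log
\frac{(\Tmap_{i,t_j}p_{i,j})(X_{t_j,i})}{(\Tmap_{i,t_j}p_{i,j-1})(X_{t_j,i})}.
\end{equation}
\end{lemma}
\begin{proof}
Let $V_j(x\mid y)$ be the noising kernel from $t_j$ to $t_{j-1}$, and let $P_j$
be the law of $X_{t_j}$. The exact reverse kernel is
$V_j(x\mid y)P_j(y)/P_{j-1}(x)$. By Bayes' rule,
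\[
V_j(x\mid y)\prod_i
\frac{(\Tmap_{i,t_j}p_{i,j-1})(y_i)}{(\Tmap_{i,t_{j-1}}p_{i,j-1})(x_i)}
\]
is a product law in $y$. The product of the marginals is the closest product
law in KL divergence, so $\Gamma(t_{j-1},t_j)$ is at most the expected
log-ratio of these two kernels. Sum over $j$ and regroup, using
$P_0=\bigotimes_i\nu_i=\bigotimes_i\Tmap_{i,0}p_{i,0}$.
\end{proof}

\subsubsection{The gadget}

Fix an integer $K\ge5$. For the rest of this proof, constants may depend on
$K$. Let $n=2^k$ be sufficiently large, and set $\alpha\defn n^{-1/K}$ and
$\rho\defn\alpha/n$.

Draw two independent sizes from the Poisson$(\alpha)$ law conditioned to be at
most $K$. Then draw $(A,B)$ uniformly among pairs of linearly independent
subsets of $\mathbb F_2^k$ that have these sizes and satisfy
$\langle i,j\rangle=0$ for all $i\in A$ and $j\in B$. The law of $(A,B)$ is
symmetric. The number of choices for $B$ depends on $A$ only through its size.
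Hence, given the sizes, $A$ is a uniform linearly independent set, and given
$A$ as well, $B$ is a uniform linearly independent subset of $A^\perp$.

The gadget has two groups of $n$ coordinates, each indexed by $\mathbb F_2^k$.
Each group has a \emph{rare} symbol and a different \emph{background} symbol.
The first group shows its rare symbol on $A$ and its background symbol
elsewhere. The second group does the same with $B$.

\begin{lemma}\label{LemGadget}
The gadget has the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Suppose that the rare symbol has reference mass $0$ throughout one group,
and at least $1/3$ throughout the other. Then
$\Err_\nu(\Grid_{\omega,\ell})\le C(\log n)/n$ for $\ell=1+4\log n$ and every
$\omega$.
\item Suppose that, in each group, the rare symbol has reference mass at least
$1/4$ on at least $n/3$ coordinates. Then
$\Gamma(s,t)\ge c\,\alpha^2(t-s)^2/\rho^2$ whenever $1-2\rho\le s<t\le1-\rho$.
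\end{enumerate}
\end{lemma}

\paragraph{Proof of part (a):}
By symmetry, let the mass be $0$ in the first group, and let $Y_j$ be the
restriction of $X_{t_j}$ to that group. We apply Lemma~\ref{LemPlug} with
$p_{i,j}=\Law(Z_i)$ in the first group and $p_{i,j}=\Law(Z_i\mid Y_j)$ in the
second. Identifying sets with indicator vectors, the first term
of~\eqref{EqnPlug} equals $\TC(A)+\TC(B\mid A)$.

Both $\Law(A)$ and $\Law(B\mid A)$ are supported on linearly independent
subsets of a subspace of some size $w\ge2^{-K}n$. Each such subset of size
$b\le K$ has probability
\[
\frac{e^{-\alpha}\alpha^b}{\zeta\prod_{r=0}^{b-1}(w-2^r)},
\qquad\text{where }
\zeta\defn\Prob(\mathrm{Poisson}(\alpha)\le K)\ge1-\alpha^{K+1}\ge1-\tfrac1n.
\]
This is at most $1+C/n$ times its probability
$(\alpha/w)^b(1-\alpha/w)^{w-b}$ under a product law. Thus the first term is at
most $C/n$.

Only the second group contributes to the double sum, and the $(i,j)$ term is
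$\E\,\KL(\Tmap_{i,t_j}p_{i,j}\|\Tmap_{i,t_j}p_{i,j-1})$. The probabilities
$\theta_j\defn\Prob(i\in B\mid Y_j)$ form a martingale with values in
$[0,C/n]$. For $j<N$, the law $\Tmap_{i,t_j}p_{i,j-1}$ gives mass at least
$\delta_j/3$ to the rare symbol and at least $t_j/2$ to the background symbol.
Bounding KL by $\chi^2$, the term is at most
$5\,\E(\theta_j-\theta_{j-1})^2/\delta_j$.

The positions at which $Y_{j-1}$ shows the rare symbol form a subset of $A$,
which equals $A$ except with probability at most $K\delta_{j-1}$. Since
$\theta_N$ is a function of $A$, and $\theta_{j-1}$ is its best mean-square
predictor from $Y_{j-1}$, we have
\[
\E(\theta_j-\theta_{j-1})^2\le\E(\theta_N-\theta_{j-1})^2\le C\delta_{j-1}/n^2.
\]
By~\eqref{EqnUnitGrid}, each step $j<N$ therefore contributes at most $C/n$.
The last step contributes
$\sum_i\Info(Z_i;A\mid Y_{N-1})\le n\Ent(A\mid Y_{N-1})$. This is at most $C/n$
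by~\eqref{EqnFano}, since $\delta_{N-1}\le n^{-4}$. \qed

\paragraph{Proof of part (b):}
Let $\Lambda$ and $\Lambda'$ be the sets of coordinates in the two groups on
which the rare symbol has mass at least $1/4$. The matrix with entries
$(-1)^{\langle i,j\rangle}$ has operator norm $\sqrt n$. Hence the number of
pairs $(i,j)\in\Lambda\times\Lambda'$ with $\langle i,j\rangle=1$ is at least
$\frac12\big(|\Lambda||\Lambda'|-\sqrt{n|\Lambda||\Lambda'|}\big)\ge cn^2$.

Fix such a pair, and note that the events $\{i\in A\}$ and $\{j\in B\}$ are
disjoint. Let $x$ show the rare symbols at $i$ in the first group and at $j$ in
the second, and background symbols elsewhere. Put
$\delta=1-s\in[\rho,2\rho]$. The event $\{A=\{i\},B=\emptyset\}$ has
probability at least $c\rho$, and given this event, $X_s=x$ with probability at
least $s^{2n-1}\delta/4\ge c\rho$. The same holds for
$\{A=\emptyset,B=\{j\}\}$. In the other direction,
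\[
\Prob(X_s=x)\le\delta\,\Prob(i\in A)+\delta\,\Prob(j\in B)+\delta^2\le C\rho^2.
\]
Thus $\Prob(X_s=x)\ge c\rho^2$. Given $X_s=x$, the two disjoint events each
have probability at least $c$, so their indicators have covariance at most
$-c$.

Continue to condition on $X_s=x$. Let $F_i\defn\{X_{t,i}\ne x_i\}$, define
$F_j$ likewise, and set $\theta\defn(t-s)/\delta$. If $i\notin A$, then
coordinate $i$ was redrawn at some point. With conditional probability
$\theta$, it was still clean at time $t$. It changes for any other reason with
probability at most $1-s/t\le\theta$. So $F_i$ has probability in
$[\theta,2\theta]$ in this case. If $i\in A$, then $F_i$ has probability at
most $(1-t)(1-s/t)/s\le\theta/2$. The same bounds hold for $F_j$. Given $Z$,
the two events are independent, with probabilities that depend only on $Z_i$
and $Z_j$ respectively. Therefore
\[
\Prob(F_i)\Prob(F_j)-\Prob(F_i\cap F_j)\ge c\theta^2
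\qquad\text{and}\qquad\Prob(F_i)\Prob(F_j)\le4\theta^2.
\]
Total correlation dominates the mutual information of any two coordinates, and
KL divergence dominates squared Hellinger distance. Hence
\[
\TC(X_t\mid X_s=x)\ge
\Big(\sqrt{\Prob(F_i)\Prob(F_j)}-\sqrt{\Prob(F_i\cap F_j)}\Big)^2\ge c\theta^2.
\]
Summing over the pairs $(i,j)$ gives
$\Gamma(s,t)\ge cn^2\rho^2\theta^2=c\alpha^2\theta^2$, which proves the claim.
\qed

\subsubsection{The reduction}

Choose $K$ so that $(K-4)/(2K+1)>1/2-\gamma$. Let the formula have $v$ clauses,
and label the three literals of clause $u$ by the \emph{slots} $(u,a)$ with
$a\in\{1,2,3\}$. A \emph{conflict} is a pair of slots that carry complementary
literals. We may assume that there is at least one conflict, and none within a
single clause. There are at most $5v^2$ conflicts. Let $n$ be the least power
of $2^K$ that exceeds both $v^K$ and a large constant depending on $\gamma$.

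The target has one group of $n$ coordinates for each pair
$(u,g)\in[v]\times[n]$, so that $d=vn^2\le n^{2+1/K}$. Draw a latent variable
$U$ that is null with probability $3/4$, and is otherwise a uniformly random
conflict. If $U=\{(u,a),(u',a')\}$, then for each $g$ we place an independent
gadget on the groups $(u,g)$ and $(u',g)$. Its rare symbols are $a$ and $a'$,
and its background symbols are $a+1$ and $a'+1$ modulo $3$. All other
coordinates are independent and uniform. Note that $\Ent(U)\le C\log d$, and
that given $U$, the path error is the sum of the errors of the gadgets.

The target is a mixture of polynomially many laws. Each is a product of blocks
with rational probabilities and support size at most $(n+1)^{2K}$. Enumeration
within blocks proves (d).

To prove (a), fix a satisfying assignment. On every coordinate belonging to
clause $u$, let the reference be uniform over the labels of its true literals.
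In each conflict exactly one literal is true, so Lemma~\ref{LemGadget}(a)
applies to all $n$ gadgets. Lemma~\ref{LemLatent} then gives
$\Ginfo_\nu\le C\log d$.

To prove (b), let $\nu$ be any reference. Every $\nu_i$ has a symbol of mass at
least $1/3$. So in each group $(u,g)$ we can select a symbol $a(u,g)$ that has
mass at least $1/3$ on at least $n/3$ coordinates. If for some $g$ the slots
$(u,a(u,g))$, $u\in[v]$, contain no conflict, then setting their literals to
true satisfies the formula.

Otherwise, for every $g$ there is a conflict whose $g$th gadget meets the
hypothesis of Lemma~\ref{LemGadget}(b). We show that $\nu$ is then not
$\gamma$-good. Each conflict has probability at least $1/(20v^2)$, and
$n\alpha^2/v^2\ge n^{1-4/K}$. Hence
\[
\Gamma(s,t\mid U)\ge c\,n^{1-4/K}(t-s)^2/\rho^2
\qquad\text{for }1-2\rho\le s<t\le1-\rho.
\]
This window has length at most one in $\lambda$, so Lemma~\ref{LemLatent} gives
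\[
4\Ginfo_\nu\ge\Gamma(1-2\rho,1-\rho)\ge c\,n^{1-4/K}-C\log d.
\]
Next take any grid with $N$ steps, and refine it by the two endpoints of the
window. The window splits into at most $N$ intervals. The Cauchy--Schwarz
inequality and Lemma~\ref{LemLatent} give
\[
\Err_\nu(\Grid)\ge c\,n^{1-4/K}/N-C\log d.
\]
Since $n^{1-4/K}\ge d^{(K-4)/(2K+1)}$ and $n$ is large, $\nu$ is not
$\gamma$-good.

Finally, the uniform and marginal-matched references give mass at least $1/4$
to every symbol, the latter because $U$ is null with probability $3/4$. So
Lemma~\ref{LemGadget}(b) applies to every gadget, and the same lower bounds
hold. The bound on $\Hinfo$ follows from~\eqref{EqnCompare}(i). This proves
(c). \qed

\subsection{Proof of Theorem~\ref{ThmSchedule}}\label{SecProofSchedule}

\paragraph{The bound on $\qdens$:}
Fix $\lambda$, and let $s=s(\lambda)$ and $b=s(\lambda+\log2)$. Viewing the
posteriors as functions of the observed strings, define
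\[
W(x,y)\defn\sum_i\Jdiv_{i,\lambda}\big(\pi_{i,b}(y_{-i}),\pi_{i,s}(x_{-i})\big)\ge0.
\]
The support of $(X_t,X_b)$ is the same for all $t\in(0,b)$, and $W$ is finite
on it. Let $R(t)\defn\sum_i\E\,\Jdiv_{i,\lambda}(\pi_{i,b},\pi_{i,t})$.
Conditional means minimize Bregman risk, and
$\pi_{i,t}=\E[\pi_{i,b}\mid X_{t,-i}]$. Hence $R(t)\le\E\,W(X_t,X_b)$, with
equality at $t=s$, and so the two sides have the same derivative there.

By (F2), we have $\qdens(\lambda)=-s'(\lambda)R'(s)$. Let $\theta\defn s/b$,
and let $k\sim\mathrm{Bin}(d,\theta)$ count the coordinates kept in passing
from $X_b$ to $X_s$. Write $W=W(X_s,X_b)$. Differentiating the law of the kept
set, and using $1-s^2=2(1-\theta^2)$, gives
\[
\qdens(\lambda)=\frac{s(1-s^2)}2\,
\E\Big[W\,\frac{d\theta-k}{b\,\theta(1-\theta)}\Big]
=(1+\theta)\,\E[W(d\theta-k)].
\]
By Hoeffding's inequality, $d\theta-k$ exceeds $2\sqrt{dL}$ with probability at
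most $e^{-8L}$. Also $\E W=\Delta(\lambda)\le4\Ginfo_\nu$, by~\eqref{EqnDelta}
and (F3). The Cauchy--Schwarz inequality now yields
\begin{equation}\label{EqnPeak}
\qdens(\lambda)\le16\sqrt{dL}\,\Ginfo_\nu+2d\,e^{-4L}\|W\|_2.
\end{equation}

It remains to bound $\|W\|_2$. In~\eqref{EqnJ}, we have
$(1-s)\nu_i(a)\le\min\{u_a,u'_a\}$. Since $\min\{y,1\}(y-1-\log y)\le|y-1|$, it
follows that $\Jdiv_{i,\lambda}(p,p')\le\frac12\KL(p\|p')+2$. Next,
$\KL(\pi_{i,b}\|\pi_{i,s})$ is at most the conditional mean of
$-\log\pi_{i,s}(Z_i)$ given $(X_{b,-i},X_{s,-i})$. The variable
$-\log\pi_{i,s}(Z_i)$ exceeds $\log m+y$ with probability at most $e^{-y}$, so
its $L^2$ norm is at most $\log m+\sqrt2$. Hence $\|W\|_2\le2dL$, and the last
term of~\eqref{EqnPeak} is at most one. This proves that
$\qdens\le\bar q\defn16\sqrt{dL}\,(1+\Ginfo_\nu)$.

\paragraph{The bound on the path error:}
Let $g(\eta)\in(0,\infty]$ be the distance from $\eta$ to the next grid point,
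measured in $\lambda$. By (F1) and (F3),
$\Err_\nu(\Grid)\ge\frac12\int\qdens(\eta)(1-e^{-g(\eta)})\,d\eta$. For
$w\le1$, the set $\{g\le w\}$ has measure at most $Nw$, and $1-e^{-w}\ge w/2$.
Therefore $\Err_\nu(\Grid)\ge\frac w4(\Ginfo_\nu-Nw\bar q)$. Taking
$w=\Ginfo_\nu/(2N\bar q)$ gives $N\Err_\nu(\Grid)\ge\Ginfo_\nu^2/(16\bar q)$.
The claim~\eqref{EqnSchedule} follows from the inequality $y^2/(1+y)\ge y-1$
and~\eqref{EqnCompare}(ii). \qed

\subsection{Proof of Theorem~\ref{ThmSeparate}}\label{SecProofSeparate}

\paragraph{Proof of part (a):}
The vector $Z_{S^c}$ reveals every sign in $S$ to which it points. A given
coordinate lies in $S$ and receives such a pointer with probability at least
$\frac12(1-e^{-\rho/2})$. Hence
$\Minfo(Z)\ge\frac{d\log2}2(1-e^{-\rho/2})\ge\rho d/8$, and so
$\Hinfo\ge\rho d/16$.

For the upper bound, we apply Lemma~\ref{LemPlug} on $\Grid_{\omega,\ell}$ with
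$\ell=1+2\log d$. Let $A^j$ be the vector of first components of $X_{t_j}$. Let
$p_{i,j}$ be the product of a uniform sign with the law
\[
\beta_{i,j}(\varnothing)\defn1-\rho,\qquad
\beta_{i,j}(k,a)\defn\frac\rho{d-1}\cdot\frac{1+t_j\,a\,A^j_{i+k}}2.
\]
Then $\beta_{i,N}=\Law(B_i\mid A)$, so $\prod_ip_{i,N}(Z_i)=\Prob_Z(Z)$ and the
first term of~\eqref{EqnPlug} vanishes.

The uniform reference is a product over the two components. So the $(i,j)$
ratio in~\eqref{EqnPlug} depends on $X_{t_j,i}$ only through its second
component. Condition on $A$ and on the noise outside coordinate $i$. Then
$\beta_{i,j}$ and $\beta_{i,j-1}$ are fixed, and this component has law
$\Tmap\beta_{i,N}$, where $\Tmap\beta\defn t_j\beta+\delta_j/(2d-1)$. The
$(i,j)$ term therefore equals
\[
\E\big[\KL(\Tmap\beta_{i,N}\|\Tmap\beta_{i,j-1})
-\KL(\Tmap\beta_{i,N}\|\Tmap\beta_{i,j})\big]
\le\E\,\KL(\Tmap\beta_{i,N}\|\Tmap\beta_{i,j-1}).
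\]
For $j<N$, bound KL by $\chi^2$, and use
$\E(A_k-t_{j-1}A^{j-1}_k)^2=1-t_{j-1}^2\le2\delta_{j-1}$. The term is at most
\[
2(d-1)\cdot\frac{\rho^2}{(d-1)^2}\cdot\frac{2\delta_{j-1}}4
\cdot\frac{2d-1}{\delta_j}\le C\rho^2.
\]
For $j=N$, it equals $\rho$ times the binary entropy of
$\delta_{N-1}/2\le d^{-2}$, which is at most $C/d$. Summing gives
$\Err_\nu(\Grid_{\omega,\ell})\le C(1+\rho^2d\log d)$. Lemma~\ref{LemLatent}
with constant $U$ completes the proof.

\paragraph{Proof of part (b):}
Call a run \emph{alive} while its revealed values have positive probability
under the target. Suppose that an alive run survives round $t$ with conditional
probability at most $e^{-c_t}$, where $c_t$ is determined by the history and
the chosen batch. Then $\mathbf 1\{\text{alive}\}\exp(\sum_tc_t)$ is a
supermartingale, and so
\begin{equation}\label{EqnAlive}
\Prob\Big(\text{alive at the end, and }\sum_tc_t\ge y\Big)\le e^{-y}.
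\end{equation}

Call a masked coordinate \emph{free} if no revealed pointer points to it. Given
an alive history, the signs of the free coordinates are independent and
uniform, and all other signs are determined. So for a masked coordinate $i$,
the components $A_i$ and $B_i$ are conditionally independent. Each of the two
pointers from $i$ to another free coordinate has probability $\rho/(2(d-1))$.

Suppose that the batch in round $t$ has $k_t$ free members, and condition on
the signs drawn in this round. Independently, each free member points to
another one with the wrong sign with probability at least $\rho(k_t-1)/(2d)$.
We may thus take $c_t=\rho k_t(k_t-1)/(2d)$.

Let $F$ be the set of strings in the support that have at most $d/2$ pointers.
By Markov's inequality, $\Prob_Z(F)\ge1-2\rho\ge3/4$. If the output lies in
$F$, then $d/2\le\sum_tk_t\le d$, and so $\sum_tc_t\ge\rho d/(8N)-\rho/2$.
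Total variation error at most $1/2$ requires the output to lie in $F$ with
probability at least $1/4$. By~\eqref{EqnAlive}, this forces
$\rho d/(8N)\le\log4+1/16<3/2$, as claimed. \qed

\section{Discussion}

Measured by the aggregate \igc, the choice of reference is worth a factor of up
to $\widetilde O(\sqrt d)$, and masking sits at the unfavorable end of this
range. Nearly the full gain can occur, but finding the reference that achieves
it is NP-hard in general. For the samplers themselves, uniform noise can be
exponentially faster than any adaptive unmasking order.

Three questions remain open. First, the reference and the schedule are each
worth at most $\widetilde O(\sqrt d)$, but~\eqref{EqnSchedule} bounds their
combined value only by $\widetilde O(d^{3/4})$. We do not know whether the two
gains can compound. Second, our reduction uses the fact that the reference
lives on the symbols of the target. It does not settle the approximation
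threshold when a spare mask symbol is also allowed. Third,
Proposition~\ref{PropPerm} shows that the path error can greatly overstate the
output error. It would be valuable to have a complexity measure that accounts
for this self-correction.

\appendix

\section{Proof of Proposition~\ref{PropPerm}}\label{AppPerm}

\paragraph{Lower bound:}
A batch of size $k_t$ is filled with independent uniform draws from at most $d$
unused symbols. It avoids a repetition with probability at most $e^{-c_t}$,
where $c_t=k_t(k_t-1)/(2d)$. Since $\sum_tk_t=d$, we have
$\sum_tc_t\ge d/(2N)-1/2$. By~\eqref{EqnAlive}, error at most $1/2$ forces
$d/(2N)-1/2\le\log2$, and hence $N\ge d/3$.

\paragraph{Upper bound:}
Use the grid with spacing $\log2$ on $\lambda\in[-\ell,\ell]$, where $\ell$ is
a multiple of $\log2$. The sampler commutes with relabelings of the alphabet,
and these act transitively on permutations. So the total variation error equals
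the probability that the output is not a permutation.

Consider a step from $s=1-\delta\ge1/2$ to the next interior grid point $t$,
starting at any string $x$. Let $n_a$ count the occurrences of symbol $a$ in
$x$, and let $k=\sum_a(n_a-1)_+$ be the number of missing symbols. Let $R$ be
the set of coordinates never redrawn between $Z$ and $X_s$. Given $X_s=x$, the
set $R$ ranges over the sets on which $x$ is injective, with weight
proportional to
\[
(d-|R|)!\,\big(\delta/(sd)\big)^{d-|R|}.
\]
Given $R$ as well, $Z$ is a uniform permutation extending $x_R$. Adding one
element to $R$ multiplies its weight by at least $s/\delta$, and each set
arises in this way from at most $d$ subsets. So $R$ is maximal except with
probability at most $2d\delta$. A maximal $R$ contains one uniformly chosen
occurrence of each symbol present in $x$.

A coordinate in $R$ keeps its value at time $t$. A coordinate outside $R$ is
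clean at time $t$ with probability $(t-s)/\delta=1/2+O(\delta)$, and changes
for any other reason with probability at most $1-s/t\le\delta$. Hence the step
is within total variation distance $Cd^2\delta$ of the following ideal step.
Independently, each coordinate $i$ moves to a uniform missing symbol with
probability $\frac12(1-1/n_{x_i})$, and otherwise stays.

These probabilities sum to $k/2$, so a missing symbol stays missing with
probability at most $e^{-1/2}$. A symbol with $n_a\ge1$ disappears with
probability $\big(\frac12(1-1/n_a)\big)^{n_a}\le(n_a-1)/16$. After an ideal
step, the expected number of missing symbols is thus at most
$(e^{-1/2}+1/16)k\le0.7k$.

After $J\defn\lceil3\log(2d/\varepsilon)\rceil$ ideal steps from any string, we
have a permutation except with probability $\varepsilon/2$. Couple the last $J$
interior steps with ideal ones, at a total cost of at most $Cd^22^Je^{-\ell}$.
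The final step alters a permutation with probability at most $2d^2e^{-\ell}$,
since $R=[d]$ is then the only maximal set. A choice
$\ell=O(\log(d/\varepsilon))$ makes the sum of these costs at most
$\varepsilon/2$. \qed

\end{document}
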